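# Online Learning with Automata in Time Linear in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice against the expert sequences accepted by a weighted automaton. Known algorithms for general automata either process every transition at every round, or substitute a smaller automaton and weaken the guarantee. We show that neither is necessary. For any deterministic automaton with $n$ states, we obtain the regret bound of Automata Weighted-Majority, constants included, in $O(n)$ time per round, whatever the number of transitions or experts. In contrast, small approximating automata can be far from the competitor in $\infty$-Rényi divergence. We then determine the best worst-case regret for any per-round time budget $\tau\le n$: against $K$ accepted sequences of length $T$, it is $\min\{T,\sqrt{(n/\tau)T\log K}\}$ up to a factor $O(\sqrt{\log n})$. Finally, we extend the method to nondeterministic automata, in $O(n\log T)$ time per round, and to probabilistic context-free grammars, where we compete with the best parse in quadratic total time.

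## 1 Introduction

In prediction with expert advice, a learner repeatedly chooses one of $N$ experts and is compared with the best of them in hindsight (Littlestone and Warmuth, 1994). In a changing environment, a sequence of experts is a more useful benchmark. Herbster and Warmuth (1998) considered sequences with few shifts. Their Fixed-Share algorithm runs in $O(N)$ time per round, although there are about $N^2$ possible shifts, because all shifts have the same weight.

Later work allowed richer models: Markov chains over the experts (Vovk, 1999; Mourtada and Maillard, 2017), hidden Markov models (Koolen and de Rooij, 2013), and weighted finite automata, or WFAs (Mohri and Yang, 2017). These algorithms are forms of the forward algorithm, and a round costs as much as the number of transitions. For a general Markov chain, that is $N^2$. Speedups are known for special structures (Felzenszwalb et al., 2003; György et al., 2012).

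Mohri and Yang (2017) asked whether efficient learning remains possible when there are many transitions, and what regret a given computational budget allows. They proposed two ways to accelerate their Automata Weighted-Majority algorithm (AWM). Failure transitions compress the automaton when many states share identical transitions. Alternatively, the automaton can be replaced with a smaller one, such as an $n$-gram model, which adds an $\infty$-Rényi divergence to the regret bound. Neither gives a speedup with the same guarantee for all automata.

In this paper, we show that the cost of a round need not depend on the number of transitions at all. For any deterministic WFA with $n$ states, we obtain the guarantee of AWM in $O(n)$ time per round, with the same offline cost (Section 3). Thus, every automaton can be handled at the constant cost per state of Fixed-Share. Next, we show that minimizing the Rényi divergence cannot give this result, and we prove nearly matching upper and lower bounds on the regret for every smaller budget (Section 4). We then treat nondeterministic automata (Section 5). Finally, for any fixed probabilistic context-free grammar, we give an algorithm with total cost $O(T^2)$ (Section 6). The classical algorithms for prefix probabilities are cubic (Jelinek and Lafferty, 1991; Stolcke, 1995), and the fastest general parsers rely on matrix multiplication (Valiant, 1975).

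Our algorithms compute neither forward probabilities nor best paths. They are therefore not subject to the reductions from shortest-path and clique problems to decoding and parsing (Backurs and Tzamos, 2017; Abboud et al., 2015).

Several ingredients have precedents. Beam search is a standard heuristic, whose error is controlled only when the discarded mass is small (see, e.g., Duran-Martin, 2026). McAuley and Caetano (2011) used sorted rows to accelerate max-product computations on average. Herbster and Warmuth (2001) imposed a lower bound on the weights, and Bousquet and Warmuth (2002) noted that maxima can replace sums in a mixing update. The Space-Saving algorithm (Metwally et al., 2005) bounds all unmonitored items by its smallest counter. Our main observation is that, in a beam of $O(n)$ transitions, the collisions always release enough weight to cover every transition left out.

## 2 Learning setup

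Let $\Sigma$ be a set of $N$ experts. At round $t\in[T]$, the learner draws an expert from a distribution $\mathsf p_t$. It then gains access to a loss vector $l_t\in[0,1]^N$. For $x\in\Sigma^T$, we write
$$L(x)=\sum_{t=1}^T l_t[x[t]],\qquad \mathrm{Reg}_T(x)=\sum_{t=1}^T\mathsf p_t\cdot l_t-L(x).$$

A *layered automaton* $\mathcal A$ has layers of states $Q_0=\{u_0\},Q_1,\dots,Q_T$ and, for each $t$, a set $E_t$ of transitions from $Q_{t-1}$ to $Q_t$. A transition $e$ has a source $\mathrm{src}[e]$, a destination $\mathrm{dest}[e]$, a label $\mathrm{lab}[e]\in\Sigma$ and a weight $w[e]\ge0$. The weights leaving any state sum to at most one. The *width* of $\mathcal A$ is $n=\max_t|Q_t|$.

The weight of a path is the product of its transition weights. Among the paths from $u_0$ labeled with $x\in\Sigma^T$, let $\mathcal A(x)$ be the total weight and $\mathcal A^*(x)$ the largest weight. The two coincide when $\mathcal A$ is deterministic. We say that $x$ is *accepted* if $\mathcal A(x)>0$, and denote by $K\ge1$ the number of accepted sequences.

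This covers the setting of Mohri and Yang (2017). Let $\mathcal C$ be a WFA with $n$ states, and let $\mathsf q$ be the distribution on $\Sigma^T$ proportional to its weights. Their offline step, intersection with $\Sigma^T$ followed by weight-pushing, returns a layered automaton of width at most $n$ with $\mathcal A(x)=\mathsf q(x)$, in time linear in its size. When $\mathcal C$ is a Markov model, this step is unnecessary: every layer is a copy of $\mathcal C$, which is stored once.

We charge unit time for an arithmetic operation, a comparison, an exponential, a random draw, or reading one loss. Preprocessing takes place before any loss is seen. Logarithms are natural.

## 3 Beam Weighted-Majority algorithm

The analysis of AWM uses two facts about its state weights. First, the weight of a state is at least that of any path reaching it, discounted by the losses along that path. Second, at each round the total weight is multiplied by at most $\sum_a\mathsf p_t[a]e^{-\eta l_t[a]}$.

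The forward algorithm *adds* the flows entering a state, whereas the first fact requires only their maximum. So whenever two transitions enter the same state, the smaller flow is available for other uses. Our algorithm, *Beam Weighted-Majority* (BWM), examines only the largest flows. It uses the available weight to raise every state to a floor $\theta$ that dominates all unexamined flows. The next lemma shows that this is always affordable.

**Lemma 1.** *Let $E$ be a finite set, with maps $g\colon E\to\mathbb R_+$ and $\mathrm{dest}\colon E\to V$, where $|V|\le n$. Let $S\subseteq E$, $\theta\ge0$ and $c\in(0,1]$. Assume that $g\le\theta$ outside $S$, that $g\ge c\theta$ on $S$, and that either $\theta=0$ or $|S|\ge n/c$. Define*
$$\alpha[v]=\max\big(\{\theta\}\cup\{g(e): e\in S,\ \mathrm{dest}[e]=v\}\big).\tag{1}$$
*Then $\alpha[\mathrm{dest}[e]]\ge g(e)$ for all $e\in E$, and $\sum_{v\in V}\alpha[v]\le\sum_{e\in S}g(e)$.*

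We denote the vector (1) by $\mathrm{Floor}(g,S,\theta)$. For nonnegative flows $f$, let $\mathrm{Beam}(f,m)$ return a set $S$ of $m$ elements with the largest flows, together with the largest flow $\theta$ outside $S$. If there are at most $m$ elements, it returns all of them and $\theta=0$.

> **Algorithm 1:** BWM$(\mathcal A,\eta)$
>
> Set $m\leftarrow\lceil e^\eta n\rceil$ and $\alpha_0[u_0]\leftarrow1$. For $t\leftarrow1$ to $T$:
>
> 1. $(S,\theta)\leftarrow\mathrm{Beam}(f,m)$, where $f(e)=\alpha_{t-1}[\mathrm{src}[e]]\,w[e]$ for $e\in E_t$.
> 2. Play $\mathsf p_t[a]\propto\sum_{e\in S:\,\mathrm{lab}[e]=a}f(e)$.
> 3. For each $e\in S$, set $g(e)\leftarrow f(e)\exp(-\eta\,l_t[\mathrm{lab}[e]])$.
> 4. $\alpha_t\leftarrow\mathrm{Floor}(g,S,\theta)$.

**Efficient algorithm.** Step 1 does not evaluate all flows. The $k$ largest keys of a binary max-heap can be found deterministically in $O(k)$ time (Frederickson, 1993; Kaplan et al., 2019, Theorem 3.3). Offline, we arrange the transitions leaving each state in a heap by weight, in linear time. Multiplying a heap's keys by $\alpha_{t-1}[u]$ preserves their order and can be done on access. Any $r$ heaps can be joined under $r-1$ dummy nodes with key $+\infty$. Hence
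$$\mathrm{Beam}(f,m)\text{ over }r\text{ scaled heaps takes }O(r+m)\text{ time.}\tag{2}$$

**Theorem 1.** *Let $\mathcal A$ have width $n$ and let $0<\eta\le8$. After linear-time preprocessing, BWM takes $O(n)$ time in every round. For all loss sequences and all accepted $x$,*
$$\mathrm{Reg}_T(x)\le\frac{\eta T}{8}+\frac1\eta\log\frac1{\mathcal A^*(x)}.$$

The proofs of Lemma 1 and Theorem 1 are in Appendix A. For $\eta>8$, the bound holds for any learner.

Let $\mathcal C$ be deterministic. Giving all accepted sequences equal weight and tuning $\eta$ yields regret at most $\sqrt{(T/2)\log K}$. Raising the weights to the power $\eta$ before pushing, as AWM does, yields
$$\max_{x:\,\mathsf q(x)>0}\Big\{\mathrm{Reg}_T(x)+\log[K\mathsf q(x)]\Big\}\le\frac{\eta T}{8}+\frac1\eta\log\Big[K^\eta\sum_x\mathsf q(x)^\eta\Big].$$
This is the weighted regret bound of Mohri and Yang (2017, Theorem 1). For an arbitrary Markov chain over the experts, the total cost, preprocessing included, drops from $O(N^2T)$ to $O(N^2+NT)$.

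When labels are attached to states, the losses need not be bounded.

**Corollary 1.** *Suppose that all transitions entering a state have the same label. A variant of BWM takes $O(n)$ time per round and satisfies, for all $x$ and all vectors $\lambda_t\in\mathbb R_+^N$ revealed in place of the losses,*
$$\prod_{t=1}^T\mathsf p_t\cdot\lambda_t\ \ge\ \mathcal A^*(x)\prod_{t=1}^T\lambda_t[x[t]].$$

For example, take the experts to be the states of a hidden Markov model, and $\lambda_t$ their emission probabilities. We obtain a sequential predictor with cost $O(n)$ per symbol. It assigns to every observation sequence at least the joint probability of that sequence and its Viterbi path.

## 4 Learning under a computational budget

### 4.1 Limits of WFA approximation

BWM keeps $O(n)$ transitions per round, chosen according to past losses. The approximation scheme of Mohri and Yang (2017) instead selects a small automaton $\widehat{\mathcal A}$ in advance, by minimizing $D_\infty(\mathsf q\|\widehat{\mathcal A})=\max_x\log[\mathsf q(x)/\widehat{\mathcal A}(x)]$ over a family. This can fail even for bigram competitors.

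**Theorem 2.** *Let $N=n$, $b=\lceil\log n\rceil$ and $b^2\le d\le n$, and let $T$ be a multiple of $b$. Let $\mathcal F$ be any family of at most $2^{nd}$ layered automata of width at most $n^2$. There is a bigram model $\mathsf q$, with $\log(1/\mathsf q(x))\le\log n+T\log d$ on its support, such that*
$$\min_{\widehat{\mathcal A}\in\mathcal F}D_\infty(\mathsf q\|\widehat{\mathcal A})\ge T\Big(\log\frac nd-6\Big).$$

The proof is in Appendix B. The family can contain the layered forms of all WFAs with $o(nd/\log n)$ transitions and $O(\log n)$-bit weights, with or without failure transitions. Taking $d=n^\gamma$ with $0<\gamma<1$, approximations of size $o(n^{1+\gamma}/\log n)$ multiply the worst-case term $\log(1/\mathsf q(x))$ by at least about $1/\gamma$. No constant factor is therefore attainable at nearly linear size, while Theorem 1 attains the factor one.

### 4.2 Sublinear-time algorithm

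Now suppose that only $O(\tau)$ operations are allowed per round, with $\tau\le n$. We group the rounds into blocks of length $B=\lceil n/\tau\rceil$ and regard each path across a block as a single transition. The resulting automaton can have exponentially many transitions, but its width is still at most $n$, so one step of BWM costs $O(n)$. We estimate the loss of each path in the beam from one random round of the block, a sampling device used by Awerbuch and Kleinberg (2004). We also select each beam one block ahead, so that the work can be spread evenly.

**Theorem 3.** *Let $\mathcal A$ have width $n$, let $\tau\in[n]$ and let $H\ge1$. After polynomial-time preprocessing, a randomized algorithm takes $O(\tau)$ time in every round and has the following guarantee. For every loss sequence fixed in advance and every $x$ with $\mathcal A^*(x)\ge e^{-H}$,*
$$\mathbb E[\mathrm{Reg}_T(x)]\le4\sqrt{\lceil n/\tau\rceil\,T\,H}.$$

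In particular, constant time per round suffices for regret $O(\sqrt{nT\log K})$ against any deterministic automaton. The dependence on the budget cannot be improved.

**Theorem 4.** *Let $n\ge2$ and $\tau\in[n]$, and let $k$ divide $T$. There is a deterministic layered automaton of width $n$, over $n$ experts and with $K=n^k$, with the following property. For any randomized learner that reads at most $\tau T$ losses in total, there are a loss sequence and an accepted $x$ such that*
$$\mathbb E[\mathrm{Reg}_T(x)]\ge\frac1{128}\min\Bigg\{T,\ \sqrt{\frac n\tau\cdot\frac{T\log K}{\log n}}\Bigg\}.$$

Both proofs are in Appendix C. The lower bound allows unlimited preprocessing. It applies the argument for limited advice (Seldin et al., 2014; see also Auer et al., 2002) in each of $k$ epochs. Together, the theorems show that, up to a factor $O(\sqrt{\log n})$, no deterministic automaton has a worse trade-off than this simple one.

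## 5 Extension to nondeterministic automata

In a nondeterministic automaton, $\mathcal A^*(x)$ can be exponentially smaller than $\mathcal A(x)$, and determinization can increase the width exponentially. However, the floor only needs to be placed on the $n$ original states. After any prefix, one of them gives the remainder of $x$ at least its conditional weight. We therefore run the beam on precomputed trees of likely words, similar to those of Tunstall (1967), and place the floor on their roots. Paths in a tree do not collide, so the discarded flows pay for the floor instead.

**Theorem 5.** *Let $\mathcal A$ be any layered automaton of width $n$, and let $\epsilon,\eta\in(0,1]$. After preprocessing in time $(3n)^{1/\epsilon}\,\mathrm{poly}(|\mathcal A|)$, a deterministic algorithm computes each $\mathsf p_t$ in $O(n\log(2T))$ time and satisfies, for all loss sequences and all accepted $x$,*
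$$\mathrm{Reg}_T(x)\le\frac{\eta T}{8}+\frac1\eta\Big[(1+\epsilon)\log\frac1{\mathcal A(x)}+1\Big].$$

For an unweighted automaton, the bound can be expressed in terms of the number of distinct accepted sequences, rather than the number of paths.

**Corollary 2.** *For fixed $\epsilon$, the same per-round time and the bound*
$$\mathrm{Reg}_T(x)\le\frac{\eta T}8+\frac{(1+\epsilon)\log K+3}{\eta}$$
*can be achieved for all loss sequences and all accepted $x$, after a randomized polynomial-time preprocessing that succeeds with probability at least $1-2^{-T}$.*

The algorithm and the proofs are in Appendix D.

## 6 Extension to context-free grammars

Mohri and Yang (2017) suggested probabilistic context-free grammars as a further class of competitors. Consider a grammar $\mathcal G$ in Greibach normal form. Its rules are $X\to a\gamma$, where $a\in\Sigma$ and $\gamma$ is a possibly empty string of nonterminals. The weights of the rules for each $X$ sum to at most one. Let $|\mathcal G|$ be the total length of the rules. Let $\mathcal G^*(x)$ be the largest weight of a leftmost derivation of $T$ steps, complete or not, that emits $x$.

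A leftmost derivation is a path through exponentially many possible stacks. We represent a measure on stacks by a weighted version of the graph-structured stack of Tomita (1988), with $O(|\mathcal G|t)$ nodes. Popping the top symbol is then a product of a vector with a dense substochastic matrix, whose rows never change once created. Lemma 1 replaces this product with a linear-time operation.

**Theorem 6.** *There is a deterministic algorithm that computes $\mathsf p_t$ in $O(|\mathcal G|^2t)$ time and satisfies, for all $x$ and all vectors $\lambda_t\in\mathbb R_+^N$ revealed in place of the losses,*
$$\prod_{t=1}^T\mathsf p_t\cdot\lambda_t\ \ge\ \mathcal G^*(x)\prod_{t=1}^T\lambda_t[x[t]].$$
*With $\lambda_t[a]=e^{-\eta l_t[a]}$, this gives $\mathrm{Reg}_T(x)\le\frac{\eta T}{8}+\frac1\eta\log\frac1{\mathcal G^*(x)}$. For a grammar in Chomsky normal form, the same holds in $\mathrm{poly}(|\mathcal G|)\,t$ time, with $\mathcal G^*(x)$ the weight of the best parse of $x$.*

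The proof is in Appendix E. Taking $\lambda_t$ to be the indicator of the $t$th observed symbol gives a left-to-right language model. It runs in $O(T^2)$ total time and assigns to every string at least the probability of its best parse.

## 7 Conclusion

We showed that the per-round cost of competing with a weighted automaton is governed by its number of states. Linear time suffices for the full guarantee of AWM, and smaller budgets admit a nearly tight trade-off. The same principle applies to nondeterministic automata and to grammars.

Three questions remain. The bounds of Section 4.2 differ by a factor $O(\sqrt{\log n})$. The lower bound uses $n$ experts, so a better trade-off may exist for a fixed alphabet. For ambiguous grammars, we compete with the best parse, and we do not know how to obtain the same guarantee for the sum over all parses in quadratic time.

## A Proof of Theorem 1

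Throughout the appendices, $W_t$ denotes the sum of the entries of $\alpha_t$. A distribution defined as proportional to the zero vector is chosen arbitrarily. We use Hoeffding's lemma: for a distribution $\mathsf p$ and losses $l$ in $[0,1]$,
$$\log\sum_a\mathsf p[a]e^{-\eta l[a]}\le-\eta\,\mathsf p\cdot l+\frac{\eta^2}8.\tag{3}$$

*Proof of Lemma 1.* For $e\in S$, the first claim holds by (1). For $e\notin S$, it holds because $g(e)\le\theta$.

For the second claim, let $j$ be the number of $v$ with $\alpha[v]>\theta$. These $j$ values are the values of $g$ at $j$ distinct elements of $S$. The other entries of $\alpha$ sum to at most $(n-j)\theta$. If $\theta=0$, we are done. Otherwise, the other elements of $S$ contribute at least
$$(|S|-j)c\theta\ge(n-cj)\theta\ge(n-j)\theta.\qquad\blacksquare$$

*Proof of Theorem 1.* The running time follows from (2), since $m=O(n)$ and $\mathsf p_t$ is represented by the list $S$.

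Extend the formula for $g$ in Step 3 to all of $E_t$. Since $e^{-\eta}f\le g\le f$, Lemma 1 applies with $c=e^{-\eta}$. Its first claim gives, for every $e\in E_t$,
$$\alpha_t[\mathrm{dest}[e]]\ge\alpha_{t-1}[\mathrm{src}[e]]\,w[e]\exp(-\eta l_t[\mathrm{lab}[e]]).$$
Following the heaviest path labeled with $x$, we obtain $W_T\ge\mathcal A^*(x)e^{-\eta L(x)}$.

The second claim, and the fact that outgoing weights sum to at most one, give
$$W_t\le\sum_{e\in S}g(e)=\Big(\sum_{e\in S}f(e)\Big)\sum_a\mathsf p_t[a]e^{-\eta l_t[a]}\le W_{t-1}\sum_a\mathsf p_t[a]e^{-\eta l_t[a]}.$$
By (3) and $W_0=1$,
$$\log\mathcal A^*(x)-\eta L(x)\le\log W_T\le-\eta\sum_t\mathsf p_t\cdot l_t+\frac{\eta^2T}8.$$
Rearranging proves the theorem. $\blacksquare$

*Proof of Corollary 1.* Before playing, compute $(S,\theta)=\mathrm{Beam}(f,n)$ and $\mu=\mathrm{Floor}(f,S,\theta)$. Play the label of a state drawn in proportion to $\mu$, and then set $\alpha_t[v]=\mu[v]\lambda_t[\mathrm{lab}[v]]$. Lemma 1, with $g=f$ and $c=1$, gives
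$$W_t=\|\mu\|_1\,\mathsf p_t\cdot\lambda_t\le W_{t-1}\,\mathsf p_t\cdot\lambda_t.$$
Along the heaviest path labeled with $x$, it also gives $W_T\ge\mathcal A^*(x)\prod_t\lambda_t[x[t]]$. $\blacksquare$

## B Proof of Theorem 2

Let $\sigma=(\sigma_1,\dots,\sigma_d)$ be independent uniform permutations of $\Sigma$, and write $\sigma(a)=(\sigma_1(a),\dots,\sigma_d(a))$. Given $\sigma$, let $\mathsf q$ be the law of the sequence in which $x_1$ is uniform and $x_{t+1}=\sigma_{J_t}(x_t)$, with the $J_t$ independent and uniform in $[d]$. Each $x_t$ is uniform and independent of $\sigma$. On the support of $\mathsf q$,
$$\log(1/\mathsf q(x))\le\log n+T\log d\le T(1+\log d).\tag{4}$$

Let $Z\in\mathcal F$ minimize $D_\infty(\mathsf q\|Z)$. It is a function of $\sigma$, with Shannon entropy $\mathbb H(Z)\le nd$. By subadditivity and $\log n!\ge n\log n-n$,
$$\mathbb H(\sigma(x_t)\mid x_t,Z)=\frac1n\sum_a\mathbb H(\sigma(a)\mid Z)\ge\frac{d\log n!-nd}{n}\ge d(\log n-2).$$

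Divide $[T]$ into intervals of length $b$. Let $t$ and $t+1$ lie in the same interval $I$, and let $Y$ be the symbols of $I$ before position $t$. Then $\mathbb H(Y)\le b^2\le d$. Conditioning on $J_t$ and using subadditivity again,
$$\mathbb H(x_{t+1}\mid x_t,Y,Z)\ge\frac1d\sum_j\mathbb H(\sigma_j(x_t)\mid x_t,Y,Z)\ge\frac{\mathbb H(\sigma(x_t)\mid x_t,Z)-\mathbb H(Y)}d\ge\log n-3.$$
The first symbol of $I$ has entropy $\log n$ given $Z$. Hence $\mathbb H(x_I\mid Z)\ge b(\log n-3)$.

Let $r_I(y)$ be the total weight of the paths of $Z$ across $I$ labeled with $y$, over all starting states. Then $\sum_yr_I(y)\le n^2$ and $Z(x)\le\prod_Ir_I(x_I)$. By Gibbs' inequality,
$$\mathbb E\log\frac1{Z(x)}\ge\sum_I\big(\mathbb H(x_I\mid Z)-2\log n\big)\ge T(\log n-5).$$
With (4), this gives $\mathbb E\log[\mathsf q(x)/Z(x)]\ge T(\log(n/d)-6)$. So $D_\infty(\mathsf q\|Z)$ is at least this large for some $\sigma$. $\blacksquare$

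## C Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $B=\lceil n/\tau\rceil$. If $BH\ge T$, the bound is trivial. Otherwise, let $\eta=\sqrt{BH/T}<1$ and $m=8n$. Append fewer than $B$ rounds, with zero losses and weight-one transitions, so that the horizon is $JB\le2T$.

**Preprocessing.** Let $P_j$ be the set of paths from $Q_{(j-1)B}$ to $Q_{jB}$. We regard these paths as transitions. Their weights still sum to at most one at each source. For $e\in P_j$, let $\ell_j(e)\in[0,1]$ be the average loss of its labels over block $j$.

For each source, store its $m+1$ heaviest paths explicitly, in a heap. This suffices to compute $\mathrm{Beam}(\cdot,m)$. These paths can be found in polynomial time by backward induction, since the $m+1$ heaviest paths from a state can be chosen among the extensions of those from its successors.

**Algorithm.** We maintain weights $\alpha_j$ and $\tilde\alpha_j$ on $Q_{jB}$, with $\alpha_0[u_0]=\tilde\alpha_0[u_0]=1$. For $e\in P_j$, define
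$$f(e)=\alpha_{j-1}[\mathrm{src}[e]]\,w[e],\qquad\tilde f(e)=\tilde\alpha_{j-1}[\mathrm{src}[e]]\,w[e].$$
Let $(S_j,\theta_j)=\mathrm{Beam}(\tilde f,m)$. Let $\pi_j$ and $\tilde\pi_j$ be the distributions on $S_j$ proportional to $f$ and $\tilde f$. During block $j$, the learner plays the labels of one path drawn from $\tilde\pi_j$.

Draw an independent uniform offset $s_j\in\{0,\dots,B-1\}$. For the $i$th path $e$ of $S_j$, let $\hat\ell_j(e)$ be the loss of its label in round $1+((i+s_j)\bmod B)$ of the block. For the analysis only, let $\hat\ell_j=\ell_j$ outside $S_j$. With $g(e)=f(e)\exp(-\eta\hat\ell_j(e))$, set
$$\tilde\alpha_j=\mathrm{Floor}(f,S_j,\theta_j),\qquad\alpha_j=\mathrm{Floor}(g,S_j,\theta_j).$$

**Running time.** Each round reads at most $\lceil m/B\rceil\le8\tau$ losses. The vector $\tilde\alpha_j$ does not depend on the losses of block $j$. During that block, we can therefore compute $\alpha_{j-1}$, then $\tilde\alpha_j$, then $(S_{j+1},\theta_{j+1})$ and the path to be played next. This is $O(n)$ work spread over $B$ rounds. The first beam and path are prepared offline.

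**Regret.** By construction, $\alpha_j\le\tilde\alpha_j\le e^\eta\alpha_j$ for all $j$. Thus $f\le\tilde f\le e^\eta f$ and $e^{-2\eta}\tilde f\le g\le\tilde f$. Since $e^{-2\eta}\ge1/8$, Lemma 1 applies to $g$ with $c=1/8$.

Let $e_1,\dots,e_J$ be the blocks of the heaviest path labeled with $x$. The lemma gives
$$W_J\ge\exp\Big(-H-\eta\sum_j\hat\ell_j(e_j)\Big),\qquad W_j\le W_{j-1}\sum_{e\in S_j}\pi_j(e)\exp(-\eta\hat\ell_j(e)).$$
By (3),
$$\sum_j\pi_j\cdot\hat\ell_j-\sum_j\hat\ell_j(e_j)\le\frac{\eta J}8+\frac H\eta.$$
The list $S_j$ and the distribution $\pi_j$ are determined by $s_1,\dots,s_{j-1}$. Given these offsets, $\hat\ell_j(e)$ has mean $\ell_j(e)$ for every $e$. So the last inequality holds in expectation with $\ell_j$ in place of $\hat\ell_j$.

Finally, $\tilde\pi_j\ge e^{-\eta}\pi_j$, so the two distributions are within total variation distance $\eta$. Hence $\tilde\pi_j\cdot\ell_j\le\pi_j\cdot\ell_j+\eta$. Multiplying by the block length,
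$$\mathbb E[\mathrm{Reg}_T(x)]\le\frac98\eta JB+\frac{BH}\eta\le\frac{13}4\sqrt{BTH}.\qquad\blacksquare$$

*Proof of Theorem 4.* Divide the rounds into $k$ epochs of length $M=T/k$. The automaton accepts the sequences that are constant on each epoch, and its state is the current expert. Let $\Delta=\frac1{32}\min\{1,\sqrt{n/(\tau M)}\}$. In each epoch, choose a good expert independently and uniformly. Given these choices, the losses are independent Bernoulli variables, with mean $1/2-\Delta$ for the good expert and $1/2$ for the others.

Fix an epoch, and condition on the earlier epochs and on the learner's random choices. Truncate the learner so that it reads at most $8\tau M$ losses of this epoch, and plays a fixed expert once it would exceed that number. Let $\mathbb P_i$ be the law of its observations during the epoch when $i$ is good, and $\mathbb P_0$ the law when all means are $1/2$.

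The relative entropy of $\mathrm{Ber}(1/2)$ with respect to $\mathrm{Ber}(1/2-\Delta)$ is $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. Only reads of expert $i$ contribute to $D(\mathbb P_0\|\mathbb P_i)$, so the chain rule gives
$$\frac1n\sum_iD(\mathbb P_0\|\mathbb P_i)\le\frac{32\tau M\Delta^2}n.$$
By the inequalities of Pinsker and Jensen, the truncated learner plays the good expert in an expected fraction at most $1/n+4\Delta\sqrt{\tau M/n}\le5/8$ of the epoch.

On every run, the original learner exceeds $8\tau M$ reads in at most $k/8$ epochs. It therefore plays the good expert in an expected fraction at most $3/4$ of all rounds. Its expected regret against the sequence of good experts is at least $\Delta T/4$. Some realization of the good experts and the losses attains this value. $\blacksquare$

## D Proof of Theorem 5

**Preprocessing.** For a state $u$ and a word $y$, let $\mathcal A_u(y)$ be the total weight of the paths from $u$ labeled with $y$. It equals one for the empty word, and $\sum_a\mathcal A_u(ya)\le\mathcal A_u(y)$.

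Let $D=(3n)^{1/\epsilon}$. A *track* at time $t$ is a pair $(u,y)$ with $u\in Q_{t-|y|}$ and $\mathcal A_u(y)\ge1/D$. It is a *root* if $y$ is empty, and we then identify it with $u$. The children of $(u,y)$ are the pairs $(u,ya)$ that are tracks. The transition to such a child has label $a$ and weight $\mathcal A_u(ya)/\mathcal A_u(y)$. The *deficit* of a track is one minus the sum of these weights.

For each state and each length there are at most $D$ tracks. The forward algorithm therefore constructs all tracks, their deficits and heaps of their children in time $D\cdot\mathrm{poly}(|\mathcal A|)$.

**Algorithm.** Let $b=6n$ and $r=\lceil\log_2(2T)\rceil$. The weights $\alpha_t$ are supported on at most $rb+n$ tracks at time $t$. Initially, the root $u_0$ has weight one.

At round $t$, let $f_1\ge f_2\ge\cdots$ be the flows from the current tracks to their children, padded with zeros. Let $\Lambda$ be the sum of the deficits weighted by $\alpha_{t-1}$, so that $\sum_jf_j+\Lambda=W_{t-1}$. Write $\theta_i=f_{ib+1}$. We choose $i\in[r]$ such that
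$$3n\theta_i\le\sum_{j>ib}f_j+\frac{W_{t-1}}T.\tag{5}$$
There are two cases.

- If $2^r\theta_r\le2\theta_1$, take $i=r$. Since $\theta_1\le W_{t-1}/b$, we have $3n\theta_r\le2^{-r}W_{t-1}$, which implies (5).
- Otherwise, take any $i<r$ with $2^i\theta_i<2^{i+1}\theta_{i+1}$. Then $\sum_{j>ib}f_j\ge b\theta_{i+1}\ge3n\theta_i$.

Keep the children with the $ib$ largest flows, and play their labels in proportion to these flows. A kept child with flow $f$ and label $a$ receives weight $fe^{-\eta l_t[a]}$. Each root at time $t$ receives weight $\theta_i+\Lambda/(3n)$.

**Running time.** By (2), the $rb+1$ largest flows are found in $O(nr)$ time. In the second case, we find $i$ by bisection, maintaining indices $i'<i''$ with $2^{i'}\theta_{i'}<2^{i''}\theta_{i''}$. Each step is a linear-time selection among the flows ranked between these two thresholds. Their number decreases geometrically, so the total cost is $O(nr)$.

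**Upper bound on $W_T$.** Let $Z_t=\sum_a\mathsf p_t[a]e^{-\eta l_t[a]}$, which is at least $1/3$. Let $F=\sum_{j\le ib}f_j$. By (5),
$$W_t\le FZ_t+n\theta_i+\frac\Lambda3\le Z_t(F+3n\theta_i+\Lambda)\le\Big(1+\frac1T\Big)Z_tW_{t-1}.$$
Hence $\log W_T\le1+\sum_t\log Z_t$.

**Lower bound on $W_T$.** Write $x(s,t]$ for the symbols of $x$ at positions $s+1,\dots,t$, and $L(s,t]$ for their total loss. Let $u_s\in Q_s$ maximize $\mathcal A_u(x(s,T])$, and let $h_s>0$ be the maximum. Then $h_0=\mathcal A(x)$ and $h_T=1$. Splitting paths at layer $t$ shows that
$$h_s\le\mathcal A_{u_s}(x(s,t])\,h_t\qquad(s<t).\tag{6}$$

Start from the root $u_s$ and follow the pairs $(u_s,x(s,t])$. Let $t$ be the first time at which this pair is not a kept track. Set
$$\rho=\mathcal A_{u_s}(x(s,t]),\qquad\phi=\alpha_s[u_s]\,\rho\,e^{-\eta L(s,t-1]}.$$
If $\rho\ge1/D$, the pair is a discarded child with flow $\phi$, so $\theta_i\ge\phi$. If $\rho<1/D$, the deficit of its parent contributes at least $\phi$ to $\Lambda$, and $1/(3n)=D^{-\epsilon}\ge\rho^\epsilon$. In both cases,
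$$\alpha_t[u_t]\ge\alpha_s[u_s]\,\rho^{1+\epsilon}e^{-\eta L(s,t]}.$$
If the track is instead kept through time $T$, its final weight satisfies the same lower bound, with $t=T$.

Iterating from $s=0$ partitions $[T]$ into intervals, with values $\rho_1,\dots,\rho_k$, such that
$$W_T\ge e^{-\eta L(x)}\prod_j\rho_j^{1+\epsilon}.\tag{7}$$
By (6), $\prod_j\rho_j\ge h_0/h_T=\mathcal A(x)$. Comparing the two bounds on $W_T$ and applying (3) proves the theorem. $\blacksquare$

*Proof of Corollary 2.* We use the theorem of Arenas et al. (2021). The number of words of length $k$ accepted by a nondeterministic automaton can be estimated within a factor $1\pm\gamma$, with probability $1-\delta$, in time polynomial in the size of the automaton, $k$, $1/\gamma$ and $\log(1/\delta)$.

Remove all zero-weight transitions and all states that lie on no accepting path. Let $\mathcal L_u$ be the set of words leading from $u$ to the last layer. Let $\nu_u(y)$ be the fraction of $\mathcal L_u$ with prefix $y$.

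While constructing the tracks, estimate the number of words of $\mathcal L_u$ with prefix $ya$, for each $a$, within a factor $e^{\pm1/(2T)}$. Normalize over $a$. This gives conditional probabilities within a factor $e^{\pm1/T}$ of $\nu_u(ya)/\nu_u(y)$. Use their products $\hat\nu_u(y)$ in place of $\mathcal A_u(y)$. Only polynomially many estimates are needed, so all can be made correct with probability $1-2^{-T}$.

The upper bound on $W_T$ is unchanged, and the derivation of (7) is valid for any choice of the roots $u_s$. Choose $u_s$ to minimize $|\mathcal L_u|$ among the states $u\in Q_s$ with $x(s,T]\in\mathcal L_u$. For $t>s$, some state $v$ reached from $u_s$ by $x(s,t]$ accepts $x(t,T]$. Therefore
$$\nu_{u_s}(x(s,t])\ge\frac{|\mathcal L_v|}{|\mathcal L_{u_s}|}\ge\frac{|\mathcal L_{u_t}|}{|\mathcal L_{u_s}|}.$$
These ratios telescope to $1/K$, and estimation loses at most a factor $e$ in total. So $\prod_j\rho_j\ge1/(eK)$ in (7), and the bound follows since $\epsilon\le1$. $\blacksquare$

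## E Proof of Theorem 6

**Data structure.** We maintain a growing set $U$ of nodes, with weights $\alpha_t$. A special node $\bot$ represents the empty stack and has no applicable rule. Every other node $u$ has a nonterminal $\mathrm{sym}[u]$ and a probability distribution $R(u,\cdot)$ over nodes, which describes what lies below it. This row is stored as a heap and is never modified. Initially, $U=\{\bot,u_0\}$, where $u_0$ carries the start symbol, $R(u_0,\bot)=1$, $\alpha_0[u_0]=1$ and $\alpha_0[\bot]=0$.

**Algorithm.** At round $t$, play
$$\mathsf p_t[a]\propto\sum_{u\ne\bot}\alpha_{t-1}[u]\sum_\gamma w[\mathrm{sym}[u]\to a\gamma].$$
For each string $\gamma$ that occurs in a rule $X\to a\gamma$, and for the empty string, set
$$b_\gamma[u]=\alpha_{t-1}[u]\sum_aw[\mathrm{sym}[u]\to a\gamma]\,\lambda_t[a].$$
Consider the flows $f(u,v)=b_\gamma[u]R(u,v)$, with destination $v$. Compute $(S,\theta)=\mathrm{Beam}(f,|U|)$ and $c_\gamma=\mathrm{Floor}(f,S,\theta)$. By Lemma 1 with $c=1$,
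$$c_\gamma[v]\ge b_\gamma[u]R(u,v)\ \text{ for all }u\ne\bot\text{ and all }v,\qquad\|c_\gamma\|_1\le\|b_\gamma\|_1.\tag{8}$$

Once all vectors $c_\gamma$ have been computed, update as follows.

- On the existing nodes, set $\alpha_t=c_\gamma$ for the empty string $\gamma$.
- For each nonempty $\gamma=Y_1\cdots Y_k$ with $c_\gamma\ne0$, create nodes $v_1,\dots,v_k$ with symbols $Y_1,\dots,Y_k$. Set $R(v_i,v_{i+1})=1$ for $i<k$, and $R(v_k,\cdot)=c_\gamma/\|c_\gamma\|_1$. Give $v_1$ the weight $\|c_\gamma\|_1$, and give $v_2,\dots,v_k$ the weight zero.

**Running time.** At round $t$, we have $|U|=O(|\mathcal G|t)$, and there are $O(|\mathcal G|)$ strings $\gamma$. By (2) and linear-time heap construction, each string costs $O(|U|+|\mathcal G|)$.

**Guarantee.** The normalizer of $\mathsf p_t$ is at most $W_{t-1}$. By (8),
$$W_t=\sum_\gamma\|c_\gamma\|_1\le\sum_\gamma\|b_\gamma\|_1\le W_{t-1}\,\mathsf p_t\cdot\lambda_t.\tag{9}$$

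Consider any leftmost derivation of $t$ steps with weight $\omega$, which emits $x[1]\cdots x[t]$ and leaves the stack $X_1\cdots X_h$. Suppose that $\omega\prod_{s\le t}\lambda_s[x[s]]>0$. We claim that there are nodes $u_1,\dots,u_h,u_{h+1}=\bot$, with $\mathrm{sym}[u_i]=X_i$, such that
$$\alpha_t[u_1]\prod_{i=1}^hR(u_i,u_{i+1})\ge\omega\prod_{s\le t}\lambda_s[x[s]].\tag{10}$$

This holds at $t=0$. Suppose it holds at time $t-1$, and let the next rule be $X_1\to a\gamma$. By (8),
$$c_\gamma[u_2]\ge\alpha_{t-1}[u_1]\,R(u_1,u_2)\,w[X_1\to a\gamma]\,\lambda_t[a].$$
If $\gamma$ is empty, then $\alpha_t[u_2]=c_\gamma[u_2]$, and the nodes $u_2,\dots,u_{h+1}$ satisfy (10). Otherwise, $\alpha_t[v_1]R(v_k,u_2)=c_\gamma[u_2]$, and the nodes $v_1,\dots,v_k,u_2,\dots,u_{h+1}$ satisfy (10). This proves the claim.

Since $R\le1$, (10) gives $W_T\ge\mathcal G^*(x)\prod_t\lambda_t[x[t]]$. Together with (9), this is the first inequality of the theorem. The regret bound follows from (3).

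**Chomsky normal form.** We use the left-corner construction (Rosenkrantz, 1967; see Abney et al., 1999, for probabilistic grammars). We give it explicitly because we need to control the weight of each parse.

Let the rules be $B\to AY$ and $A\to a$, with start symbol $X_0$. Remove the zero-weight rules and the nonterminals that derive no word. Define
$$P(B,A)=\sum_Yw[B\to AY],\qquad\kappa(A)=\sum_aw[A\to a].$$
Then $P\mathbf 1+\kappa\le\mathbf 1$. From every nonterminal, $P$ can reach some $A$ with $\kappa(A)>0$. So $M=\sum_{k\ge0}P^k=(I-P)^{-1}$ is finite, and $M\kappa\le\mathbf 1$.

Whenever $(MP)(X,A)>0$, introduce a nonterminal $[X/A]$ and set $z([X/A])=(MP)(X,A)$. Set $z=1$ on the empty string. Let $\Gamma(X,A)$ contain $[X/A]$ if it exists, and also the empty string if $X=A$. Since $M=I+MP$, the values of $z$ on $\Gamma(X,A)$ sum to $M(X,A)$.

The new grammar has a start symbol $X_0'$ and the following rules. The weights of identical rules are added.

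- For each rule $A\to a$ and each $\beta\in\Gamma(X_0,A)$, include $X_0'\to a\beta$ with weight $w[A\to a]\,z(\beta)$.
- For each $[X/A]$, all rules $B\to AY$ and $A'\to a$, and all $\beta\in\Gamma(Y,A')$ and $\beta'\in\Gamma(X,B)$, include $[X/A]\to a\beta\beta'$ with weight
$$\frac{w[B\to AY]\,w[A'\to a]\,z(\beta)\,z(\beta')}{z([X/A])}.$$

This grammar is in Greibach normal form and has size $O(|\mathcal G|^3)$. The weights for $X_0'$ sum to $(M\kappa)(X_0)\le1$. Those for $[X/A]$ sum to
$$\frac{\sum_{B,Y}M(X,B)\,w[B\to AY]\,(M\kappa)(Y)}{(MP)(X,A)}\le1.$$

Finally, take a parse of $x$ in the original grammar. A maximal left spine with top symbol $X=B_k$ uses rules $B_i\to B_{i-1}Y_i$ for $i=k,\dots,1$, followed by $B_0\to a$. Let $[X/B_{i-1}]$ generate the yields of $Y_i,\dots,Y_k$. It does so by the new rule built from $B_i\to B_{i-1}Y_i$ and the rule at the leftmost leaf below $Y_i$. The start rule accounts for the leftmost leaf of the whole parse.

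This defines a complete derivation of $x$ that accounts for each rule occurrence of the parse exactly once. Every factor $z$ introduced with a nonterminal cancels when that nonterminal is expanded. The derivation therefore has at least the weight of the parse, and the result for Greibach normal form applies. $\blacksquare$
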